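# Identifying the Discount Function from the Timing of Three Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidhues and Strack showed that the date at which a person completes a task is uninformative about her time preferences if her cost distribution is unknown. We show that the dates at which she completes three tasks can reveal her entire discount function. In our model, identical tasks share a deadline and a per-task penalty, and opportunities to work arrive at Poisson times. The discount function and the cost distribution are unknown smooth functions, and the analyst sees only completion hazards.

Our main result makes three assumptions. The agent is known to be sophisticated, or known to be naive with no jump in discounting at zero delay. She is either impatient over short delays or perfectly patient. And her hazard is higher with two tasks left than with one. Then two tasks determine the discount function up to two numbers, and three tasks determine it exactly. For sophisticated agents, two tasks do not suffice in general.

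For a quasi-hyperbolic agent of unknown naivete, three tasks identify $\delta$ and reveal whether $\beta<1$. They also identify $\beta$ and $\hat\beta$ if the observed horizon is unbounded and the cost distribution is not self-similar near zero.

## 1 Introduction

Work piles up before deadlines, and records of when it gets done are easy to obtain. Since present bias predicts delay (O'Donoghue and Rabin 1999, 2001), such records have been used to measure it (Frakes and Wasserman 2020; Martinez, Meier and Sprenger 2023). Heidhues and Strack (2019) exposed a basic obstacle. A person who waits may be impatient, or she may be hoping for a more convenient moment. They prove that for a sophisticated or fully naive quasi-hyperbolic agent, any increasing sequence of completion probabilities can be matched with any time preferences by choosing the unobserved payoff distribution. Their remedy is to elicit continuation values in money, which yields bounds on the parameters.

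This paper asks whether completion dates alone can ever identify time preferences. The impossibility theorem concerns a single task, but people often owe several similar tasks by one date. Patent examiners have quotas, and the subjects of Ariely and Wertenbroch (2002) had three assignments. We show that three tasks are enough, in a continuous-time version of the model and under the conditions stated below. The analyst need not vary or measure any incentive. Beyond smoothness and a support condition, she needs no restriction on the shape of the cost distribution. Nor does she need to assume quasi-hyperbolic discounting, because the data determine the discount factor at every delay up to the horizon.

Section 2 sets up the model, Section 3 gives an example, and Section 4 characterizes behavior. Sections 5 and 6 consider an agent who is known to be sophisticated, or known to be naive with no jump in discounting at zero delay.

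Section 5 first confirms that continuous time by itself does not help: one-task data are consistent with a sophisticated agent having any discount function (Proposition 1). A second task changes this. The hazard is an unknown increasing function of the agent's cost cutoff, so two situations with equal hazards have equal cutoffs. The analyst can therefore match each date in the two-task problem with a date in the one-task problem at which the marginal task is equally burdensome. Provided the hazard is higher with two tasks left than with one, these matches determine the discount function up to two numbers (Theorem 1). The proviso can be checked in the data, and it always holds near the deadline. For a sophisticated agent with a positive short-run discount rate, two tasks observed over a short horizon do leave both numbers undetermined (Theorem 2).

Section 6 contains the main result. If the agent is impatient over short delays, the third task's hazard gives the two missing numbers in closed form, so the discount function is identified (Theorem 3). Perfect patience is identified as well.

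Section 7 drops the assumption that beliefs are known. A single statistic reveals whether the agent has a taste for immediate gratification (Proposition 2). In the quasi-hyperbolic model, $\delta$ is always identified. So are $\beta$ and $\hat\beta$, if hazards are observed arbitrarily far from the deadline and the cost distribution lies outside an explicit exceptional class (Theorem 4).

Section 8 allows for finitely many unobserved types under a rank condition. It also shows that, within compact classes of primitives, the discrete-time identified set shrinks to a point as periods become short. Section 9 discusses limitations.

Heffetz, O'Donoghue and Schneider (2023) and Strack and Taubinsky (2021) study further obstacles to identifying present bias. The closest positive results come from dynamic discrete choice. There, exclusion restrictions set-identify the discount factor (Abbring and Daljord 2020) and the parameters of a sophisticated quasi-hyperbolic agent (Abbring, Daljord and Iskhakov 2020). Tsubota (2022) obtains point identification under rank conditions, and Daljord, Nekipelov and Park (2019) identify a nonparametric discount function in a model with a terminating action. These papers take the distribution of shocks as known, which is the assumption that Heidhues and Strack call into question. Mahajan, Michel and Tarozzi (2025) allow for unobserved types in a related model.

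In our setting the number of outstanding tasks acts as an excluded variable. That idea appears in the parametric studies of Yao, Mela, Chiang and Chen (2012) and Chung, Steenburgh and Sudhir (2014). What is new here is that it identifies the discount function when the shock distribution is unknown too. The time-consistent version of our decision problem goes back to Derman, Lieberman and Ross (1972) and Albright (1974). We model immediate gratification in continuous time as Harris and Laibson (2013) do.

## 2 Setup

Time is continuous and counted backwards: $t\in[0,T]$ is the time left until the deadline, and Self $t$ acts at that moment. The agent has up to three identical tasks. Opportunities arrive at Poisson rate $\lambda$. Each lets her complete one task at an immediate cost $c$, which is drawn independently from a distribution $F$ and which she sees before deciding. A declined opportunity is lost. Every task left at the deadline triggers the same positive penalty, which we take as the unit of utility.

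We assume that $F$ has a finite mean and a bounded density. The density vanishes for $c<0$, and is positive and continuously differentiable on $(0,\bar c)$ for some $\bar c>1$. Write
$$H(x)=\lambda F(x),\qquad M(x)=\int_{-\infty}^x c\,dH(c).$$

Each self gives weight $1$ to a cost paid right now and weight $D(t)$ to a cost paid after a delay $t>0$. The *discount function* $D:[0,T]\to(0,1]$ is non-increasing and $C^2$. Let
$$\beta=D(0),\qquad \rho=-D'(0)/\beta .$$
The agent has a taste for immediate gratification if $\beta<1$, and $\rho$ is her short-run discount rate. Quasi-hyperbolic discounting is the case $D(t)=\beta\delta^t$ with $\delta=e^{-\rho}$.

Let $W_k(t)$ be Self $t$'s expected discounted cost of carrying $k$ tasks into the future, given her beliefs about later selves. With $k$ tasks left, she accepts an opportunity if its cost is below the *cutoff*
$$x_k(t)=W_k(t)-W_{k-1}(t).$$
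We consider three kinds of beliefs.

- A *sophisticated* agent predicts later cutoffs correctly.
- A *naive* agent expects later selves to follow the plan that is best for her current self.
- A *partially naive* agent, with parameter $\hat\beta\in[\beta,1]$, expects later selves to act like a sophisticated agent with discount function $(\hat\beta/\beta)D$.

An *economy* consists of $D$, $H$ and beliefs. It is a *benchmark economy* if the agent is sophisticated, or is naive with $\beta=1$. Two benchmark economies are *of the same kind* if both agents are sophisticated or both are naive.

The analyst knows neither $D$ nor $H$. With $K$ tasks, she observes the completion hazards
$$h_k(t)=H(x_k(t)),\qquad k\le K,\quad t\in[0,T].$$
These correspond to the exact stopping probabilities of Heidhues and Strack. We call the data *ordered* if $h_1(t)<h_2(t)$ for all $t\in(0,T)$.

## 3 An Example on the Role of Further Tasks

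**Example 1.** Ann is perfectly patient, with $D\equiv1$ and $H(c)=c^2$ on $[0,\bar c]$. Bob is sophisticated and present-biased, with $D\equiv 2/3$ and $H(c)=3c/2$ on $[0,\bar c]$. By equation (3) below, both complete a single task with hazard
$$h_1(t)=\frac{1}{1+2t/3}.$$
With two tasks left, Ann's hazard is $1-t^2/3+O(t^3)$, whereas Bob's is $1-4t^2/9+O(t^3)$.

Ann's cost distribution was chosen to mimic Bob's behavior with one task. That choice fixes the distribution at all her one-task cutoffs. Her two-task cutoffs lie in the same range, so no freedom remains to mimic Bob a second time. The rest of the paper shows how far this logic goes when the discount function is also free.

## 4 Preliminary Analysis: The Cutoffs

For $r\le t$, let $w_k(t,r)$ be the extra cost, as evaluated by Self $t$, of holding $k$ rather than $k-1$ tasks when time $r$ remains. Let $\xi_k(t,r)$ be the cutoff she expects Self $r$ to use.

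**Lemma 1 (Recursive Characterization).** *The cutoffs of a sophisticated or naive agent are $x_k(t)=w_k(t,t)$, where*
$$\partial_r w_k=J_k-J_{k-1},\qquad w_k(t,0)=D(t),\qquad J_k=D(t-r)M(\xi_k)-H(\xi_k)\,w_k, \tag{1}$$
*and $J_0=0$. Here $\xi_k(t,r)=x_k(r)$ if the agent is sophisticated, and $\xi_k(t,r)=w_k(t,r)/D(t-r)$ if she is naive. The solution exists and is unique. The cutoffs $x_1,\dots,x_k$ are $C^2$ for as long as $\xi_1,\dots,\xi_k$ stay in $(0,\bar c)$, and in particular near $t=0$.*

*Proof.* Fix $t$. With $k$ tasks and time $r$ left, completions are expected at rate $H(\xi_k)$, and costs are paid at rate $M(\xi_k)$. Self $t$'s expected cost from that state thus has $r$-derivative $J_k$, and it equals $kD(t)$ at $r=0$. Differencing in $k$ gives (1).

A naive agent chooses $\xi_k$ to minimize $J_k$. This gives the stated cutoff and $J_k=-D(t-r)R(\xi_k)$, where $R(x)=\int_0^xH$. Then (1) is a Lipschitz differential equation with parameter $t$. Its right-hand side is $C^2$ while the $\xi_j$ lie in $(0,\bar c)$.

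For a sophisticated agent, (1) is linear in $w$ given the cutoffs. Variation of constants yields
$$x_k(t)=m_k(t)D(t)+\int_0^tD(t-r)\sum_{j\le k}\pi_{kj}(t,r)\,M(x_j(r))\,dr. \tag{2}$$
The functions $m_k$ and $\pi_{kj}$ depend only on $h_1,\dots,h_k$, they are $C^{n+1}$ if these hazards are $C^n$, and $m_k(0)=1$. Since $H$ and $M$ are bounded and locally Lipschitz, the right-hand side of (2) is uniformly bounded. For cutoffs within that bound, it changes by at most $C\int_0^t|x-\tilde x|$ when $x$ is replaced by $\tilde x$. Picard iteration gives a unique continuous solution, and applying (2) twice gives its smoothness. ∎

Multiplying $D$ by a constant, with anticipated behavior fixed, multiplies the cutoffs by that constant. A partially naive agent's cutoffs are therefore $\beta/\hat\beta$ times those of a sophisticated agent with discount function $(\hat\beta/\beta)D$. Likewise, a naive agent's cutoffs are $\beta$ times those of a naive agent with discount function $D/\beta$.

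In the quasi-hyperbolic case, substituting $w_k(t,r)=\beta e^{-\rho(t-r)}z_k(r)$ gives $x_k=\beta z_k$, where
$$z_k'=-\rho z_k-\Phi(z_k)+\Phi(z_{k-1}),\qquad z_k(0)=1,\qquad \Phi(z)=zH(\hat\beta z)-M(\hat\beta z), \tag{3}$$
and $z_0\equiv0$. Sophistication is the case $\hat\beta=\beta$ and naivete the case $\hat\beta=1$.

All hazards start at $h_0=H(\beta)$. Define
$$\phi=H(\beta)-M(\beta)=\int_0^\beta(1-c)\,dH(c)>0,$$
the rate at which last-minute opportunities generate savings relative to the penalty.

**Lemma 2 (Order of the Cutoffs).** *In a benchmark economy:*

*(i) $x_k(0)=\beta$, $x_1'(0)=-\beta(\rho+\phi)$ and $x_2'(0)=-\beta\rho$.*

*(ii) $x_1>0$ and $x_1'<0$ on $[0,T]$.*

*(iii) If the data are ordered, then $x_1<x_2<\beta$ on $(0,T)$.*

*(iv) The data are ordered if the agent is naive or quasi-hyperbolic. If she is naive, then $x_1(t)\le\xi_k(t,r)\le1$ for $k=1,2$.*

By (i), the data are always ordered on a short enough horizon. For ordered data, (ii) and (iii) show that each $t\in(0,T)$ has a unique *matching date* $s(t)\in(0,t)$ with $h_1(s(t))=h_2(t)$. The function $s$ is continuous and observable, and it satisfies
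$$x_2(t)=x_1(s(t)),\qquad s(0)=0,\qquad s'(0)=\frac{\rho}{\rho+\phi}<1. \tag{4}$$

## 5 Two Tasks Determine the Discount Function up to Two Numbers

We begin with the continuous-time counterpart of the non-identification theorem of Heidhues and Strack.

**Proposition 1 (One Task).** *Let $h$ be a positive $C^2$ function on $[0,T]$ with $h'<0$. For every discount function $D$, there is a sophisticated economy with discount function $D$ in which $h_1=h$.*

By Lemmas 1 and 2, the one-task hazard of every benchmark economy has these properties. Whatever identification we obtain is thus due to the additional tasks.

**Theorem 1 (Two Tasks).** *Suppose two benchmark economies of the same kind generate the same ordered hazards $h_1,h_2$ on $[0,T]$ and have the same $\beta$ and $\phi$. Then they have the same discount function on $[0,T]$, the same cutoff $x_1$, and the same $H$ on $[x_1(T),\beta]$.*

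To see why, move away from the deadline step by step, and suppose that $D$ and $x_1$ are known on $[0,t)$. Because $s(t)<t$, equation (4) gives $x_2(t)$. This cutoff depends on known quantities and on the weight $D(t)$ that Self $t$ attaches to the penalty, so it reveals $D(t)$. The one-task problem then gives $x_1(t)$, and with it a new point of $H$. The second task thus measures patience over a range of costs that the first task has already charted.

The difficulty is to start this process, since $s(0)=0$. The proof uses $s'(0)<1$ to obtain a contraction at the deadline. The starting values $\beta$ and $\phi$ have to be supplied, and two tasks cannot in general supply them.

**Theorem 2 (Two Tasks Do Not Suffice).** *Let $h_1,h_2$ come from a sophisticated economy with $\rho>0$. For every $\tilde\beta\in(0,1]$ and every $\tilde\phi\in((1-\tilde\beta)h_0,\,h_0)$, there are a horizon $\tau>0$ and a sophisticated economy with values $\tilde\beta,\tilde\phi$ that generates $h_1,h_2$ on $[0,\tau]$.*

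The range for $\tilde\phi$ is everything that the definition of $\phi$ permits.

## 6 The Discount Function Is Identified from Three Tasks

The missing numbers can be read from the way the three hazards separate as one moves away from the deadline.

**Lemma 3 (Behavior at the Deadline).** *In a benchmark economy, there are numbers $a>0$, $\theta>0$, $A_1$ and $A_2$ such that*
$$h_2-h_1=at\,(1+A_1t)+o(t^2),\qquad h_3-h_2=\tfrac12a\theta t^2\,(1+A_2t)+o(t^3). \tag{5}$$
*Define the observable quantities $b=-h_2'(0)$, $\gamma=b/a$, $\eta=\theta-h_0$, and*
$$Q=\frac{\gamma(1+\gamma)}{1+2\gamma}+\frac{\eta-\gamma h_0}{3\theta},$$
$$B=\frac{2\eta A_1-a-2b-h_0\theta(2+\gamma)}{3\theta}-\frac\theta3+\frac{\gamma\,[2A_1+\theta(2+\gamma)]}{1+2\gamma}.$$
*Then $\eta=\beta(1-\beta)H'(\beta)$, and*
$$Q\,\phi=B-A_2,\qquad \rho=\gamma\phi,\qquad \beta=1-\eta\phi/a. \tag{6}$$
*Moreover, $Q>0$ whenever $\beta<1$ or $\rho>0$.*

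No unobserved feature of the cost distribution other than $\phi$ appears in (6), and neither does the curvature of $D$. This leads to the main result.

**Theorem 3 (Identification).** *Consider a benchmark economy with ordered data in which $\beta<1$, or $\rho>0$, or $D\equiv1$. Every benchmark economy of the same kind that generates the same hazards $h_1,h_2,h_3$ on $[0,T]$ has the same discount function on $[0,T]$. Unless $D\equiv1$, it also has the same $H$ on $[x_1(T),\beta]$.*

For a sophisticated agent with ordered data, completion dates thus distinguish between exponential, quasi-hyperbolic and hyperbolic discounting. The competing economy may have any discount function and cost distribution allowed in Section 2. If the data are not ordered, the theorem applies up to the first $t>0$ at which $h_1$ and $h_2$ meet. Theorem 2 shows that for sophisticated agents the number three cannot be lowered.

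## 7 Identification When Naivete Is Unknown

The statistic
$$\theta=\lim_{t\to0}\frac{2\,[h_3(t)-h_2(t)]}{t\,[h_2(t)-h_1(t)]}$$
gives a test that requires no knowledge of beliefs.

**Proposition 2 (A Test for Immediate Gratification).** *For any discount function, and whether the agent is sophisticated, naive or partially naive, $\theta\ge h_0$. Equality holds if and only if $\beta=1$.*

The number $\theta$ measures how the anticipated gain from future opportunities responds to an increase in the burden of the marginal task. Without a taste for immediate gratification, the envelope theorem equates this response with the completion hazard. A naive agent with $\beta<1$ expects to work more often than she does, which raises $\theta$ above $h_0$. A sophisticated one knows that her later selves decline too many opportunities, so added pressure on them brings her a first-order benefit. This also raises $\theta$.

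To separate these two forces, we turn to the quasi-hyperbolic model. Call $H$ *self-similar* if there are $\alpha,\alpha'\in[0,1)$ and a positive $\sigma\ne1$ such that, for all small $c>0$,
$$H(c)+\alpha cH'(c)=H(\sigma c)+\alpha'\sigma cH'(\sigma c). \tag{7}$$

**Theorem 4 (Partial Naivete).** *Among quasi-hyperbolic economies with $0<\beta\le\hat\beta\le1$ and $0<\delta\le1$:*

*(i) The hazards $h_1,h_2,h_3$ on any interval $[0,T]$ identify $\delta$.*

*(ii) If they are observed for all $t\ge0$ and the true $H$ is not self-similar, they also identify $\beta$ and $\hat\beta$.*

*(iii) If they are observed for all $t\ge0$ and the agent is known to be naive, they identify $\beta$ for every $H$.*

The Appendix shows that $H$ is not self-similar for log-normal costs, or for gamma or Weibull costs with shape at least one. Some exception is nevertheless needed in (ii). If $H(c)=Ac$ on $[0,\bar c]$, then (3) shows that all hazards depend only on $\delta$, $A\beta$ and $\hat\beta(2-\hat\beta)/\beta$. With uniform costs, timing data detect present bias but cannot separate its size from the agent's awareness of it.

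## 8 Heterogeneous Populations and Discrete Time

So far the analyst has known individual hazards. Suppose instead that the population consists of finitely many unobserved types $i$, each an economy with ordered data. Every person starts with three tasks at $T$ and is observed once. Let $\Lambda^i_k(t)=\int_0^th^i_k$ for $k\ge1$, let $\Lambda_0^i=0$, and put
$$U_k^i=h_k^i\exp(\Lambda_k^i-\Lambda_{k-1}^i).$$
The population has *full rank* if, for each $k=1,2,3$, the functions $U_k^i$ are linearly independent across types on every open subinterval of $[0,T]$. For analytic hazards this is ordinary linear independence.

**Proposition 3 (Unobserved Types).** *Among full-rank populations, the joint distribution of a person's completion dates identifies the number of types, their shares and their hazards.*

Theorem 3 then applies to each type that satisfies its assumptions. The proof uses the three dates as three measurements of a person's type. This is the method of Leurgans, Ross and Abel (1993) and, for dynamic choice, of Kasahara and Shimotsu (2009).

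Next, divide $[0,T]$ into periods of length $\varepsilon$. Let an opportunity arise in each period with probability $\varepsilon\lambda$, and levy the penalty right after the last period. With one task and quasi-hyperbolic discounting, this is an instance of the model of Heidhues and Strack, in which a period without an opportunity has a prohibitive cost.

**Proposition 4 (Short Periods).** *Let $\mathcal E$ be a set of benchmark economies of the same kind whose triples $(D,H,M)$ form a compact set in the uniform norm. Suppose the true economy lies in $\mathcal E$ and satisfies the assumptions of Theorem 3. Let $\mathcal D_\varepsilon$ be the set of discount functions of those economies in $\mathcal E$ that match its discrete-time completion probabilities with one, two and three tasks left. Then*
$$\sup_{\tilde D\in\mathcal D_\varepsilon}\|\tilde D-D\|_\infty\to0\quad\text{as }\varepsilon\to0.$$

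The set $\mathcal E$ may be infinite-dimensional, so no parametric form is needed here either.

## 9 Discussion

With one task, a single observed function has to account for two unknown ones, the discount function and the cost distribution. A second task supplies a second function, and a third fixes the remaining constants. For empirical work, this suggests recording how many tasks a person has outstanding whenever she completes one.

The argument relies on tasks being identical, on the penalty being linear in their number, and on costs being independent of past work. Fatigue or learning by doing would invalidate the matching in (4). The results concern identification and say nothing about precision. Formula (6) uses third-order behavior at the deadline and is unlikely to make a good estimator.

Two cases remain open. Theorem 3 does not cover a non-constant $D$ with $\beta=1$ and $\rho=0$. And for a naive or partially naive agent with $\beta<1$, we recover the discount function only within the quasi-hyperbolic family, although Proposition 2 detects $\beta<1$ in general.

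## Appendix

Throughout, $C$ denotes a finite constant that may change from line to line.

**Proof of Lemma 2.** We start with (iv). Let $\varrho\ge0$ be a continuous function. Let $\Psi$ be locally Lipschitz, strictly increasing on $[0,\infty)$, and zero at zero. Consider
$$z_1'=-\varrho z_1-\Psi(z_1),\qquad z_2'=-\varrho z_2-\Psi(z_2)+\Psi(z_1),\qquad z_1(0)=z_2(0)=1.$$
Zero is a rest point of the first equation, so $z_1$ is positive and strictly decreasing. Wherever $z_2-z_1$ vanishes, its derivative is $\Psi(z_1)>0$. Hence $z_2>z_1$ at all positive times, and so $z_2$ is strictly decreasing too.

System (3) has this form. For a naive agent and fixed $t$, so does the system solved by $\xi_1(t,\cdot)$ and $\xi_2(t,\cdot)$, with $\Psi=R$ and $\varrho(r)=-D'(t-r)/D(t-r)$. Since $\xi_k(t,t)=x_k(t)$ when $\beta=1$, this proves (iv), and also (iii) for a naive agent.

(i) At $t=r=0$, all $w_k$ and $\xi_k$ equal $\beta$, so $J_k=-\beta\phi$ for $k\ge1$. Now use $x_k'(0)=D'(0)+J_k-J_{k-1}$.

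(ii) The expected cost $w_1(t,r)$ is positive, because the penalty is paid with positive probability. It is non-increasing in $t$, because $D$ is non-increasing, costs are non-negative, and the anticipated plan is either independent of $t$ or cost-minimizing. Finally, $\partial_rw_1(t,t)=\beta M(x_1)-x_1H(x_1)<0$.

(iii) Let the agent be sophisticated. Ordered data imply $x_1<x_2$. Fix $t\in(0,T)$ and put $X=\max\{1,\max_{[0,t]}x_2\}$. From time $t$ on, give the same opportunities to an agent with one task and to an agent with two. Since $x_2\ge x_1$, there are three cases.

- The two-task agent is first to accept and does so alone. From then on they act identically.
- They first accept the same opportunity, and the two-task agent has one task left.
- Neither ever accepts.

In each case the two-task agent pays what the other pays, at the same date, plus one further cost of at most $X$. With positive probability this further cost is below $1$. Hence $x_2(t)<\beta X$. If $X>1$, the same inequality at a maximizer of $x_2$ on $[0,t]$ gives $X<\beta X$, which is impossible. So $X=1$ and $x_2(t)<\beta$. ∎

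**Proof of Proposition 1.** Let $\Lambda(t)=\int_0^th$, and fix $g_T$ with $0<g_T<h(T)e^{-\Lambda(T)}D(T)$. Consider
$$x(t)=e^{-\Lambda(t)}D(t)+\int_0^tD(t-r)e^{\Lambda(r)-\Lambda(t)}g(r)\,dr,\qquad g(r)=g_T+\int_r^Tx\,|h'|.$$
The right-hand side maps non-negative continuous functions $x$ to positive ones. It is a contraction in the uniform norm, with modulus at most $1-e^{-\Lambda(T)}$. Its fixed point is $C^2$, has $x(0)=\beta$, and satisfies $x'\le\beta g-hx$ because $D'\le0$.

Put $Z=hx-g$. Then $x'\le-Z$ and $Z'=hx'\le-hZ$, so $Ze^\Lambda$ is non-increasing. The choice of $g_T$ gives $Z(T)>0$. Hence $Z>0$ and $x'<0$ on $[0,T]$.

Define $H=h\circ x^{-1}$ on $[x(T),\beta]$. Since $0<g_T<x(T)h(T)$, we can spread mass $h(T)$ over $(0,x(T))$ with first moment $g_T$, and extend $H$ above $\beta$, so that the assumptions of Section 2 hold. Then $M(x(t))=g(t)$, so $x$ solves (2) for $k=1$. ∎

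**Proof of Theorem 1.** Mark the second economy by tildes, and put
$$u=x_1-\tilde x_1,\qquad d=D-\tilde D,\qquad S(t)=\int_0^t(|u|+|d|).$$
Both $u$ and $d$ are $C^1$ and vanish at $0$. The economies share the function $s$, so (4) gives $x_2-\tilde x_2=u\circ s$.

*Step 1: A comparison estimate.* Fix $t\in(0,T)$, and let $G=M\circ H^{-1}$ on $I=[h_1(t),h_0]$. We have $G(h_0)=h_0-\phi=\tilde G(h_0)$ and $G'=H^{-1}$. Therefore
$$(G-\tilde G)(h_1(r))=\int_0^ru\,h_1',$$
and $|G-\tilde G|\le CS(t)$ on $I$.

For $k=1,2$ and $r\le t$, Lemma 2 shows that $p_k=H(\xi_k)$ and $\tilde p_k=\tilde H(\tilde\xi_k)$ lie in $I$. Put $v_k=w_k-\tilde w_k$ and
$$E_k(p)=D(t-r)G(p)-\tilde D(t-r)\tilde G(p)-p\,v_k .$$
For sophisticated agents, $p_k=\tilde p_k=h_k(r)$, so $J_k-\tilde J_k=E_k(p_k)$. For naive agents, $p_k$ minimizes $D(t-r)G(p)-pw_k$, and $\tilde p_k$ minimizes its counterpart. This gives $E_k(p_k)\le J_k-\tilde J_k\le E_k(\tilde p_k)$.

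In both cases $J_k-\tilde J_k$ is a convex combination of $E_k(p_k)$ and $E_k(\tilde p_k)$. Hence there are measurable functions $\kappa_k(r)\in[0,h_0]$ and $\epsilon_k(r)$ with
$$J_k-\tilde J_k=-\kappa_kv_k+\epsilon_k,\qquad |\epsilon_k(r)|\le C\big(|d(t-r)|+S(t)\big).$$
By (1), $(v_1,v_2)$ solves a linear system in $r$ with initial values $v_k(t,0)=d(t)$. The homogeneous system is
$$\mu_1'=-\kappa_1\mu_1,\qquad \mu_2'=-\kappa_2\mu_2+\kappa_1\mu_1.$$
Started from $\mu_k(0)=1$, its solution satisfies $e^{-h_0t}\le\mu_k(t)\le e^{h_0t}$. Variation of constants gives
$$|u(t)-\mu_1(t)d(t)|+|u(s(t))-\mu_2(t)d(t)|\le CS(t).$$
Consequently, with $C$ independent of $t$,
$$\max\{|u(t)|,|d(t)|\}\le e^{2h_0t}\,|u(s(t))|+CS(t). \tag{8}$$

*Step 2: Near the deadline.* Since $s'(0)<1$, there is $\chi<1$ such that $e^{2h_0t}s(t)\le\chi t$ on $[0,\tau]$ for all small $\tau$. The number
$$N=\sup_{0<t\le\tau}\frac{\max\{|u(t)|,|d(t)|\}}{t}$$
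is finite, and $S(t)\le Nt^2$ on $[0,\tau]$. Inequality (8) gives $N\le(\chi+C\tau)N$. So $N=0$ for small $\tau$.

*Step 3: Continuation.* Let $[0,t_0]$ be the largest initial interval on which $u=d=0$. By Step 2, $t_0>0$. Suppose that $t_0<T$. Then $s(t_0)<t_0$, so $u(s(t))=0$ for all $t$ slightly above $t_0$. For these $t$, (8) gives $S'\le2CS$. Since $S(t_0)=0$, Gronwall's inequality contradicts the maximality of $t_0$.

Thus $u=d=0$ on $[0,T]$. Finally, $H(x_1(t))=h_1(t)=\tilde H(x_1(t))$ for all $t$. ∎

**Proof of Theorem 2.** Let $\gamma=\rho/\phi>0$, so that $s'(0)=\gamma/(1+\gamma)$. On a small interval $[0,\tau]$, the function $s$ is $C^2$ with $0<s'\le\chi<1$. By the chain rule, its iterates satisfy $|(s^n)'|\le\chi^n$ and $|(s^n)''|\le C\chi^n$.

Let $\mathcal X$ be the set of pairs $(x,D)$ of $C^2$ functions on $[0,\tau]$ with
$$x(0)=D(0)=\tilde\beta,\qquad x'(0)=-\tilde\beta\tilde\phi(1+\gamma),\qquad D'(0)=-\tilde\beta\tilde\phi\gamma .$$
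It is complete under the uniform distance between second derivatives. Given such a pair, put $g(t)=h_0-\tilde\phi+\int_0^txh_1'$. Evaluate the right-hand side of (2) using the observed hazards, with $g$ in place of $M\circ x_1$ and $g\circ s$ in place of $M\circ x_2$. Write the result as $D+N_k$. From (1), we have $N_k(0)=0$, $N_1'(0)=-\tilde\beta\tilde\phi$ and $N_2'(0)=0$.

We seek a pair with $x=D+N_1$ and $x\circ s=D+N_2$. Using the standard series for linear functional equations (Kuczma 1968), define
$$x^*=\tilde\beta+\sum_{n\ge0}(N_1-N_2)\circ s^n,\qquad D^*=x^*-N_1 .$$
Then $(x^*,D^*)\in\mathcal X$ and $x^*-x^*\circ s=N_1-N_2$, so any fixed point is such a pair. The second derivatives of $x^*$ and $D^*$ are bounded by $C\sum_k(\|N_k'\|_\infty+\|N_k''\|_\infty)$. By linearity, the same bound applies to differences.

Differentiating (2) shows that $N_k'$ and $N_k''$ consist of two sorts of terms. The first sort involves only $D$, $D'$, $g$ and $g'=xh_1'$, with bounded coefficients. The second sort contains $D''$, either multiplied by $m_k-1=O(\tau)$ or integrated over $[0,t]$.

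Consider the pairs whose second derivatives are bounded by $C_0$, and let $\tau\le1/C_0$. Both sorts of terms are then bounded independently of $C_0$. For large $C_0$, this set is therefore mapped into itself. For two of its elements at distance $\Delta$, the functions $D,D',g,g'$ differ by $O(\tau\Delta)$, because their initial values agree. So $N_k'$ and $N_k''$ differ by $O(\tau\Delta)$, and the map is a contraction for small $\tau$.

Take the fixed point and shrink $\tau$ if necessary. Then $x$ and $D$ are positive with negative derivatives. Also $0<g(\tau)<x(\tau)h_1(\tau)$, because $0<h_0-\tilde\phi<\tilde\beta h_0$. Construct $\tilde H$ from $x$, $g$ and $h_1$ as in Proposition 1. In the resulting economy, $(x,x\circ s)$ solves (2). By uniqueness these are its cutoffs, and its hazards are $h_1$ and $h_1\circ s=h_2$. ∎

**Proof of Lemma 3.** We define the constants from the primitives and then verify (5). Put
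$$a=\beta\phi H'(\beta),\qquad b=\beta\rho H'(\beta),\qquad \eta=\beta(1-\beta)H'(\beta),$$
$$\gamma=\rho/\phi,\qquad \theta=h_0+\eta,\qquad \nu=\beta\phi\,H''(\beta)/H'(\beta).$$
Then $b=-h_2'(0)$, $\gamma=b/a$, $(1-\beta)a=\eta\phi$ and $(1-\beta)b=\eta\rho$. This already gives the last two formulas in (6). All remainders below are uniform in $0\le r\le t$.

*Step 1: First-order terms.* Since $J_k=-\beta\phi+O(t)$ for $k\ge1$, equation (1) gives, up to $O(t^2)$,
$$w_1=\beta(1-\rho t-\phi r),\qquad w_2=w_3=\beta(1-\rho t).$$
For both kinds of benchmark agent it follows, again up to $O(t^2)$, that
$$\xi_1=\beta(1-\rho r-\phi r),\qquad \xi_2=\xi_3=\beta(1-\rho r).$$
To the same order, $p_k=H(\xi_k)$ satisfies $p_1=h_0-(a+b)r$ and $p_2=p_3=h_0-br$.

Let $e_k=w_{k+1}-w_k$ and $L_k=J_k-J_{k+1}$. Then
$$\partial_re_k=L_{k-1}-L_k,\qquad e_k(t,0)=0,\qquad k=1,2.$$
A bar will denote the average over the indices $k$ and $k+1$. As $H'$ is Lipschitz near $\beta$, we have $M(\xi_{k+1})-M(\xi_k)=\bar\xi_k(p_{k+1}-p_k)+O(t^3)$. Hence, for $k=1,2$,
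$$L_k=(p_{k+1}-p_k)\big[\bar w_k-D(t-r)\bar\xi_k\big]+\bar p_ke_k+O(t^3). \tag{9}$$
For a naive agent the bracket vanishes identically, and $\eta=0$. For a sophisticated agent, $p_k=h_k(r)$, and the bracket equals
$$\beta(1-\beta)(1-\rho t-\phi r/2)+O(t^2)\ \text{ if }k=1,\qquad \beta(1-\beta)+O(t)\ \text{ if }k=2.$$
We also use
$$h_{k+1}(t)-h_k(t)=e_k(t,t)\big[H'(\beta)+H''(\beta)(\bar x_k(t)-\beta)+o(t)\big], \tag{10}$$
where $\bar x_1-\beta=-\beta\phi(\gamma+\tfrac12)t+O(t^2)$ and $\bar x_2-\beta=-\beta\phi\gamma t+O(t^2)$.

*Step 2: The first gap.* Insert $M(\xi_1)=h_0-\phi-\beta(a+b)r+O(t^2)$ into $L_0=p_1w_1-D(t-r)M(\xi_1)$. This gives
$$L_0=\beta\phi\big[1-\rho(t-r)-\theta(1+\gamma)r\big]+O(t^2).$$
Equation (9) gives $L_1=\beta\phi\theta r+O(t^2)$. Integrating $L_0-L_1$ yields
$$e_1=\beta\phi r\Big[1-\rho t+\tfrac12\big(\rho-\theta(2+\gamma)\big)r\Big]+O(t^3).$$
By (10), the first expansion in (5) holds with
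$$2A_1=-\rho-\theta(2+\gamma)-\nu(1+2\gamma). \tag{11}$$

*Step 3: The second gap.* Inserting the results of Step 2 into (9) gives
$$L_1=\beta\phi r\big[\theta(1-\rho t)+\ell r\big]+o(t^2),$$
where
$$2\ell=\eta(2A_1-\phi)-a-2b+h_0\big(\rho-\theta(2+\gamma)\big).$$
Step 1 and (9) show that $L_2=O(t^2)$. Hence $e_2=\frac12\beta\phi\theta r^2+O(t^3)$, and $h_3(r)-h_2(r)=\frac12a\theta r^2+O(t^3)$. Using (9) again, $L_2=\frac12\beta\phi\theta^2r^2+O(t^3)$. Integrating $L_1-L_2$ yields
$$e_2(t,t)=\tfrac12\beta\phi\theta t^2\Big[1+\Big(\frac{2\ell}{3\theta}-\rho-\frac\theta3\Big)t\Big]+o(t^3).$$
By (10), the second expansion in (5) holds with
$$A_2=\frac{2\ell}{3\theta}-\rho-\frac\theta3-\nu\gamma. \tag{12}$$

*Step 4: Elimination.* Solve (11) for $\nu$, substitute into (12), and use $\rho=\gamma\phi$. The result is $A_2=B-Q\phi$. Since $\gamma\ge0$, $(1+\gamma)/(1+2\gamma)\ge\frac12$ and $h_0\le\theta$, we have
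$$Q\ge\frac\gamma6+\frac{\eta}{3\theta}.$$
This is positive if $\rho>0$ or $\beta<1$. ∎

**Proof of Theorem 3.** The two economies share all the observable quantities in Lemma 3. If $\beta<1$ or $\rho>0$, then $Q>0$. By (6) they share $\phi$ and $\beta$, and Theorem 1 applies.

If $D\equiv1$, then $\eta=0$, so the competing economy has $\tilde\beta=1$. In the true economy, replace each cost $c$ by $1-(\tilde\phi/\phi)(1-c)$. With $D\equiv1$, system (1) is invariant when the same map is applied to $w_k$ and $\xi_k$. The hazards are unchanged, and $\phi$ becomes $\tilde\phi$.

The transformed costs need not have support starting at zero. However, the proof of Theorem 1 uses the support assumption only for the invertibility and smoothness of $H$ on the range of cutoffs, for (4), and for $p_k\in I$. The transformation preserves all three. That proof therefore gives $\tilde D\equiv1$. ∎

**Proof of Proposition 2.** By the scaling observations after Lemma 1, the agent's cutoffs are a constant multiple of those in a benchmark economy whose discount function starts at $\hat\beta$. Here $\hat\beta=\beta$ if she is sophisticated and $\hat\beta=1$ if she is naive. As $H'(\beta)>0$, the limit defining $\theta$ is unchanged if hazards are replaced by these benchmark cutoffs. The expansions of $e_1$ and $e_2$ in the proof of Lemma 3 give
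$$\theta=H(\hat\beta)+\hat\beta(1-\hat\beta)H'(\hat\beta).$$
If $\beta=1$, this equals $h_0$. If $\beta<1$, then either $\hat\beta>\beta$ and $H(\hat\beta)>h_0$, or $\hat\beta=\beta$ and the second term is positive. ∎

**Proof of Theorem 4.** Put $P(z)=H(\beta z)$ and $\hat\phi=\Phi(1)$, so that $h_k=P(z_k)$. Note that
$$\Phi'(z)=H(\hat\beta z)+(1-\hat\beta)\hat\beta zH'(\hat\beta z). \tag{13}$$
In particular, $\Phi'(1)=\theta$.

(i) At $t=0$, equation (3) gives
$$z_1'=-(\rho+\hat\phi),\qquad z_2'=z_3'=-\rho,\qquad z_1''=(\rho+\theta)(\rho+\hat\phi),\qquad z_3''=\rho^2.$$
So $a=h_2'(0)-h_1'(0)=P'(1)\hat\phi$ and $b=-h_2'(0)=P'(1)\rho$. If $b=0$, then $\rho=0$. Otherwise, eliminating $P''(1)$ from $h_1''(0)$ and $h_3''(0)$ gives
$$\frac{h_3''(0)}{b^2}-\frac{h_1''(0)}{(a+b)^2}=\frac{\rho a-\theta b}{b(a+b)}.$$
This identifies $\rho$, and also $\hat\phi=\rho a/b$.

(ii) The first paragraph of the proof of Lemma 2 applies to (3). Thus the observable function $s=h_1^{-1}\circ h_2$ is $C^1$, with $0<s(t)<t$ for $t>0$ and $z_2=z_1\circ s$. Also $z_1(t)\to0$ as $t\to\infty$, because $\Phi>0$ on $(0,1]$. Substituting $z_2=z_1\circ s$ into (3) eliminates $\Phi$:
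$$z_1'(t)+\rho z_1(t)=\big(1-s'(t)\big)\,z_1'(s(t)). \tag{14}$$

Any $C^2$ solution $y$ of (14) with $y(0)=y'(0)=0$ vanishes identically. Indeed, let $N=\sup_{0<t\le\tau}|y'(t)|/t$. On $[0,\tau]$,
$$|y'(t)|\le N\big(|1-s'(t)|\,s(t)+\rho t^2/2\big).$$
Since $s'(0)(1-s'(0))\le\frac14$, this gives $N\le N/2$ for small $\tau$, so $y=0$ on $[0,\tau]$. If $y=0$ on $[0,t_0]$ with $t_0>0$, then $s(t_0)<t_0$ implies $y'=-\rho y$ slightly beyond $t_0$. So $y$ vanishes there too.

Now let a second economy, marked by stars, generate the same hazards. By (i) it has the same $\rho$. If $\rho>0$, it also has the same $\hat\phi$, and we take $y=z_1-z_{1*}$. If $\rho=0$, we take
$$y=\frac{1-z_1}{\hat\phi}-\frac{1-z_{1*}}{\hat\phi_*},$$
and letting $t\to\infty$ in $y=0$ shows that $\hat\phi=\hat\phi_*$. In both cases $z_1=z_{1*}$.

Since $P(z_1)=h_1$ and $\Phi(z_1)=-z_1'-\rho z_1$, the economies share $P$ and $\Phi$ on $(0,1]$. Equality of $P$ gives $H_*(\hat\beta_*z)=H(\sigma\hat\beta z)$ for small $z$, where $\sigma=\beta\hat\beta_*/(\beta_*\hat\beta)$. By (13), equality of $\Phi'$ is then equation (7) with $c=\hat\beta z$, $\alpha=1-\hat\beta$ and $\alpha'=1-\hat\beta_*$. If $H$ is not self-similar, then $\sigma=1$. Equation (7) now gives $\hat\beta_*=\hat\beta$, and hence $\beta_*=\beta$.

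(iii) If $\hat\beta=\hat\beta_*=1$, equation (7) reads $H(c)=H(\sigma c)$. This forces $\sigma=1$. ∎

**Distributions that are not self-similar.** Suppose first that $H'(c)=Ac^{m-1}+A'c^{n-1}+o(c^{n-1})$ near zero, with $AA'\ne0$ and $1\le m<n$. This covers the gamma and Weibull distributions. Comparing coefficients in (7) shows that the function
$$q\mapsto q\log\sigma+\log(1+\alpha'q)-\log(1+\alpha q)$$
vanishes at $q=0$, $m$ and $n$. If $\alpha\neq\alpha'$, this function is strictly convex or strictly concave, which is impossible. So $\alpha=\alpha'$ and $\sigma=1$.

Suppose next that $H(\sigma c)/H(c)\to0$ as $c\to0$ for every $\sigma<1$, as holds for the log-normal distribution. By symmetry we may take $\sigma<1$ in (7). Integrate (7) over $[0,c]$. The left-hand side is at least $(1-\sqrt\sigma)\,cH(\sqrt\sigma c)$. Integrating by parts, the right-hand side is at most $cH(\sigma c)$. This is a contradiction for small $c$.

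**Proof of Proposition 3.** Let $q_i>0$ be the share of type $i$, and put $\omega_i=q_ie^{-\Lambda_3^i(T)}$. Let $t_k$ be the date at which a person goes from $k$ tasks to $k-1$. On $T>t_3>t_2>t_1>0$, the densities of exactly one, two and three completions are
$$f_1=\sum_i\omega_iU_3^i(t_3),\qquad f_2=\sum_i\omega_iU_3^i(t_3)U_2^i(t_2),\qquad f_3=\sum_i\omega_iU_3^i(t_3)U_2^i(t_2)U_1^i(t_1).$$

Fix $0<\tau'<\tau<T$. By full rank, the number $n$ of types is the rank of the kernel $f_2$ on $(\tau,T)\times(\tau',\tau)$. Choose $n$ values of $t_3$ and $n$ values of $t_2$ in these intervals so that the matrix $\mathbf F$ of values of $f_2$ is invertible. For $t_1<\tau'$, let $\mathbf F(t_1)$ be the corresponding matrix for $f_3$. Then
$$\mathbf F(t_1)\mathbf F^{-1}=\mathbf A\,\mathrm{diag}\big(U_1^i(t_1)\big)\,\mathbf A^{-1},$$
where column $i$ of $\mathbf A$ lists $U_3^i$ at the chosen values of $t_3$.

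The $U_1^i$ are distinct functions on $(0,\tau')$. The common eigenvectors of these matrices therefore identify the columns of $\mathbf A$ up to scale and order. Expand $f_1$ and $f_2(\cdot,t_2)$, evaluated at the chosen values of $t_3$, in this basis. The ratios of the coefficients give $U_2^i$ on $(0,\tau)$.

For each $t$, the $U_2^i$ are linearly independent on $(0,\min\{t,\tau\})$, so $f_2(t,\cdot)$ gives $\omega_iU_3^i(t)$. The $U_3^i$ are linearly independent on every interval $(t_2,T)$, so $f_2$ and $f_3$ give $U_2^i(t_2)$ and $U_2^i(t_2)U_1^i(t_1)$ for all $t_1<t_2$. Since $U_2^i>0$, this gives $U_1^i$.

All hazards of a type agree at the deadline, so $U_3^i(0)=U_1^i(0)>0$, which identifies $\omega_i$. The hazards now follow recursively from $(e^{\Lambda_k^i})'=U_k^ie^{\Lambda_{k-1}^i}$. Finally, $q_i=\omega_ie^{\Lambda_3^i(T)}$. ∎

**Proof of Proposition 4.** The discrete-time marginal costs satisfy
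$$w^\varepsilon_k(t,r+\varepsilon)=w^\varepsilon_k(t,r)+\varepsilon\,(J_k-J_{k-1})(t,r),\qquad w_k^\varepsilon(t,0)=D(t),$$
with cutoffs $w_k^\varepsilon(t,t)$. This is the Euler scheme for (1).

Take $\varepsilon_n\to0$ and economies in $\mathcal E$ that converge uniformly to a limit economy with marginal costs $w$. Let $w^n$ be their discrete-time marginal costs. Let $E_n(r)$ be the largest value of $|w_k^n(t,r)-w_k(t,r)|$ over $k\le3$ and grid points $t\ge r$.

All marginal costs are uniformly bounded. In the limit economy, $H$ and $M$ are locally Lipschitz, $D$ is bounded away from zero, and $\partial_rw$ is uniformly continuous. Therefore
$$E_n(0)=o(1),\qquad E_n(r+\varepsilon_n)\le(1+C\varepsilon_n)E_n(r)+o(\varepsilon_n),$$
uniformly in $r$. So $E_n\to0$ uniformly. The completion probabilities, divided by $\varepsilon_n$, thus converge uniformly to the hazards of the limit economy.

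If the proposition failed, there would be $\varepsilon_n\to0$ and matching economies whose discount functions stay a fixed distance from $D$. By compactness, a subsequence converges to an economy in $\mathcal E$ with $\tilde D\neq D$. Apply the convergence just shown to this subsequence and to the true economy. The limit economy has the true hazards, which contradicts Theorem 3. ∎
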